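# A Short Proof of the Prediction Rates of CGA+HDAIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Dai and Ing showed that the Chebyshev greedy algorithm (CGA), stopped by a high-dimensional Akaike information criterion (HDAIC), adapts to unknown sparsity. We give a short, self-contained proof of all three rates in their main theorem. One oracle inequality, in which the size of the selected model cancels, replaces their variance, underfitting and overfitting analyses. The proof uses fewer assumptions and halves their lower bound on the penalty constant.

**Keywords:** Chebyshev greedy algorithm, high-dimensional information criterion, oracle inequality, weak sparsity

## 1. Introduction

Greedy forward selection is a standard way to fit a model with many more parameters than observations, and its accuracy depends on when it is stopped. Given data $\{y_t,x_t\}_{t=1}^n$ and a loss $\gamma$ that is convex in $\beta\in\mathbb R^p$, write the empirical and population risks as

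$$
\ell_n(\beta)=\frac1n\sum_{t=1}^n\gamma(\beta,y_t,x_t),\qquad \ell(\beta)=\mathrm E\,\gamma(\beta,y,x). \tag{1}
$$

The aim is to approach the minimal risk $\ell(\beta^*)$ when $\beta^*$ has an unknown sparsity level $r\in[1,\infty]$.

For linear regression, Ing (2020), building on Ing and Lai (2011), proved that the orthogonal greedy algorithm stopped by HDAIC attains the optimal rates. Chen, Dai and Ing (henceforth CDI) extended this to the convex losses (1). Their main result, Theorem 4.1, bounds the excess risk in terms of a squared noise level $\mathcal R$, typically $\log p/n$. The rate is $\mathcal R^{1-1/(2r)}$ for finite $r$, $\mathcal R\log(1/\mathcal R)$ for $r=\infty$, and $\mathcal R$ under strong sparsity.

CDI first bound the bias and the variance along the greedy path. They then locate the selected iteration, by showing separately that HDAIC stops neither too early nor too late.

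In this paper we show that the selected iteration need not be located. We compare the selected estimator directly with the population minimizer over another model on the path. Both vectors are sparse, so the Cauchy–Schwarz inequality bounds the noise in this comparison by the two penalties plus a term that strong convexity absorbs. The penalty of the selected model then cancels.

After that, only the bias along the path has to be bounded. For this we condense the argument of CDI and prove it in full. No result of theirs is used as a black box.

### 1.1 Organization and Notations

Section 2 describes the procedure, and Section 3 bounds the bias. Section 4 proves the main theorem and discusses earlier work. The Appendix contains two complements that the proof does not need.

For $J\subset\{1,\dots,p\}$, let $\beta(J)$ and $\nabla_J\ell$ be the subvectors indexed by $J$. The $j$th unit vector is $e_j$, and $B_\epsilon(\beta)$ is the open Euclidean ball of radius $\epsilon$ about $\beta$. The letters $c$, $C$ and $D$ denote positive constants that depend only on $\omega$ and the constants in the assumptions, never on $n$ or $p$. The value of $C$ may change between occurrences.

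## 2. Methodology

Let $\mathbb B=\{\beta:\|\beta\|_1\le M_1\}$ and $\mathbb B_J=\{\beta\in\mathbb B:\beta(J^c)=0\}$. Define

$$
\beta^*=\arg\min_{\mathbb B}\ell,\qquad \beta_J=\arg\min_{\mathbb B_J}\ell,\qquad \hat\beta_J=\arg\min_{\mathbb B_J}\ell_n,\qquad \mathcal E(\beta)=\ell(\beta)-\ell(\beta^*).
$$

CGA starts from $\hat J_0=\emptyset$ and, for $m=1,\dots,K_n$, sets

$$
\hat j_m=\arg\max_{1\le j\le p}|\nabla_j\ell_n(\hat\beta_{\hat J_{m-1}})|,\qquad \hat J_m=\hat J_{m-1}\cup\{\hat j_m\}.
$$

Given $\omega>0$ and a positive sequence $\mathcal R=\mathcal R_{n,p}\to0$, the number of iterations is chosen by

$$
\mathrm{HDAIC}(J)=\ell_n(\hat\beta_J)+\omega|J|\mathcal R,\qquad \hat k_n=\arg\min_{1\le m\le K_n}\mathrm{HDAIC}(\hat J_m). \tag{2}
$$

Ties are broken arbitrarily. The final estimator is $\hat\beta=\hat\beta_{\hat J_{\hat k_n}}$.

## 3. Asymptotic Theory of CGA under Weak Sparsity

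### 3.1 Assumptions and Two Consequences

We keep the labels of CDI.

**(A1)** The risk $\ell$ is continuous on $\mathbb B$ and differentiable in its interior. The interior contains $\beta^*$ and every $\beta_J$ with $|J|\le K_n$.

**(A2)** For some $r\in[1,\infty]$, some $C_r>0$ and all $J$,
$$
\|\beta^*(J)\|_1\le C_r\big(\|\beta^*(J)\|_2^2\big)^{1-q},
$$
where $q=r/(2r-1)$, and $q=1/2$ when $r=\infty$.

**(A3)** For $1\le|J|\le\min\{K_n,p-1\}$, all $j$ and all $t\in\mathbb R$,
$$
\ell(\beta_J+te_j)\le\ell(\beta_J)+t\nabla_j\ell(\beta_J)+M_2t^2/2 .
$$

**(A4)** For some $\epsilon,\delta>0$, the balls $B_\epsilon(\beta^*)$ and $B_\epsilon(\beta_J)$, $|J|\le K_n$, lie in $\mathbb B$. Any $u,v$ in the same ball satisfy
$$
\ell(u)\ge\ell(v)+\nabla^\top\ell(v)(u-v)+\tfrac\delta2\|u-v\|_2^2 .
$$

**(C)** For $1\le |J|\le K_n$, the risk $\ell$ is twice continuously differentiable on $B_\epsilon(\beta_J)$. For each $u$ in this ball, the matrix $H=\int_0^1\nabla^2\ell(tu+(1-t)\beta_J)\,dt$ satisfies $\|H_{JJ}^{-1}H_{Ji}\|_1\le M_3$ for all $i\notin J$.

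**(U)** Almost surely, $\ell_n$ is continuous on $\mathbb B$ and differentiable in its interior. For some $s_0>0$ we have $P(\Omega_n)\to1$, where
$$
\Omega_n=\Big\{\sup_{\beta\in\mathbb B}\|\nabla\ell_n(\beta)-\nabla\ell(\beta)\|_\infty\le\lambda\Big\},\qquad \lambda=s_0\sqrt{\mathcal R}.
$$

**Remark 3.1** *The hypotheses of CDI's Theorem 4.1 imply all of these conditions. Condition (A3) involves points outside $\mathbb B$, where $\ell$ is still the convex function (1). A local minimum of a convex function is global. So by (A1), $\beta^*$ minimizes $\ell$ over $\mathbb R^p$, and for $|J|\le K_n$ the vector $\beta_J$ minimizes $\ell$ over all vectors supported on $J$. CDI use the same fact just before their equation (15).*

Put $\eta=\delta\epsilon^2/2$. From now on we work on $\Omega_n$, with $n$ so large that

$$
2M_1\lambda<\eta/2. \tag{3}
$$

The rest of the argument is deterministic. It starts from two elementary facts.

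*Noise.* For $u,v\in\mathbb B$,

$$
\ell(u)-\ell(v)\le\ell_n(u)-\ell_n(v)+\lambda\|u-v\|_1. \tag{4}
$$

For interior points this is the mean value theorem applied to $\ell-\ell_n$, and continuity extends it to $\mathbb B$. By (3), the last term is always less than $\eta/2$.

*Growth.* If $|J|\le K_n$ or $J=\{1,\dots,p\}$, then for $u\in\mathbb B_J$,

$$
\ell(u)-\ell(\beta_J)\ge\tfrac\delta2\min\{\|u-\beta_J\|_2,\epsilon\}^2. \tag{5}
$$

Inside $B_\epsilon(\beta_J)$ this follows from (A4), since $\nabla_J\ell(\beta_J)=0$. It extends outside the ball because the convex function $\ell$ is nondecreasing along the segment from $\beta_J$ to $u$.

In particular, $u\in B_\epsilon(\beta_J)$ whenever the left side of (5) is less than $\eta$. Moreover, both $\epsilon$ and $\|u-\beta^*\|_2$ are at most $2M_1$, so (5) gives

$$
\|u-\beta^*\|_2^2\le(4M_1^2/\eta)\,\mathcal E(u),\qquad u\in\mathbb B. \tag{6}
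$$

### 3.2 Convergence Rates of the Bias

Let $b_m=\mathcal E(\beta_{\hat J_m})$ be the bias of the $m$th model. The models are nested, so $b_m$ is nonincreasing.

**Theorem 3.1** *Assume (A1)–(A4), (C) and (U). On $\Omega_n$ and under (3), for all $1\le m\le K_n$,*

$$
b_m\le\begin{cases}C\,\big(m^{1-2r}+\mathcal R^{1-1/(2r)}\big), & r<\infty,\\[2pt] C\,\big(e^{-cm}+\mathcal R\big), & r=\infty.\end{cases} \tag{7}
$$

**Proof**

**Step 1: The sample gradient is accurate.** Let $1\le|J|\le K_n$. By (4), $\ell(\hat\beta_J)-\ell(\beta_J)<\eta$, so $\hat\beta_J\in B_\epsilon(\beta_J)$ by (5). Thus $\hat\beta_J$ is an interior point, and $\nabla_J\ell_n(\hat\beta_J)=0=\nabla_J\ell(\beta_J)$.

Consequently $w=\nabla\ell(\hat\beta_J)-\nabla\ell(\beta_J)$ satisfies $\|w(J)\|_\infty\le\lambda$. Also $w=H(\hat\beta_J-\beta_J)$, with $H$ as in (C) for $u=\hat\beta_J$. Since $\hat\beta_J-\beta_J$ is supported on $J$, for $i\notin J$ we get
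$$
|w_i|=|(H_{JJ}^{-1}H_{Ji})^\top w(J)|\le M_3\lambda .
$$
Hence, with $L=1+M_3$,

$$
\|\nabla\ell_n(\hat\beta_J)-\nabla\ell(\beta_J)\|_\infty\le L\lambda. \tag{8}
$$

**Step 2: A large bias decreases.** Let $J=\hat J_k$ and $g_k=\|\nabla\ell(\beta_J)\|_\infty$. Suppose $b_k>0$, so that $|J|<p$. Convexity and $\nabla_J\ell(\beta_J)=0$ give

$$
b_k\le\nabla^\top\ell(\beta_J)(\beta_J-\beta^*)\le g_k\|\beta^*(J^c)\|_1\le A\,g_k\,b_k^{1-q}, \tag{9}
$$

where $A=C_r(4M_1^2/\eta)^{1-q}$. The last inequality uses (A2), the bound $\|\beta^*(J^c)\|_2\le\|\beta_J-\beta^*\|_2$, and (6). By (A3), for every $j$,

$$
\inf_t\mathcal E(\beta_J+te_j)\le b_k-\frac{|\nabla_j\ell(\beta_J)|^2}{2M_2}. \tag{10}
$$

The left side of (10) is nonnegative, so $g_k^2\le2M_2b_k$. Since (9) also shows $b_k\le M_1g_k$, we always have $b_k\le2M_1^2M_2$.

Now suppose $k<K_n$ and $b_k^q>4AL\lambda$. Then $g_k\ge b_k^q/A>4L\lambda$ by (9). By (8), the greedy choice $j=\hat j_{k+1}$ satisfies
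$$
|\nabla_j\ell(\beta_J)|\ge g_k-2L\lambda\ge g_k/2 .
$$
For this $j$, the left side of (10) is at least $b_{k+1}$. Therefore

$$
b_k-b_{k+1}\ge c\,b_k^{2q},\qquad c=1/(8M_2A^2). \tag{11}
$$

**Step 3: Counting the iterations.** If $b_m^q\le4AL\lambda$, then $b_m\le C\mathcal R^{1/(2q)}$, which is the second term in (7). Otherwise (11) holds for all $1\le k<m$, and

$$
c(m-1)\le\sum_{k=1}^{m-1}\frac{b_k-b_{k+1}}{b_k^{2q}}\le\int_{b_m}^{b_1}\frac{dx}{x^{2q}}.
$$

The integral is at most $(2r-1)\,b_m^{-1/(2r-1)}$ when $r<\infty$, and it equals $\log(b_1/b_m)$ when $r=\infty$. Together with $b_1\le2M_1^2M_2$, this proves (7). ∎

## 4. Analysis of CGA+HDAIC

### 4.1 Convergence Rates of the Prediction Error

Parts (i)–(iii) below are the conclusions (35)–(37) of CDI's Theorem 4.1, which assumes $\omega>s_0^2/\delta$.

**Theorem 4.1** *Assume (A1)–(A4), (C), (U) and $\omega>s_0^2/(2\delta)$. There is a constant $D$ for which the following statements hold.*

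*(i) If $r<\infty$ and $\liminf_nK_n\mathcal R^{1/(2r)}>0$, then*
$$\mathcal E(\hat\beta)=O_p\big(\mathcal R^{1-1/(2r)}\big).$$

*(ii) If $r=\infty$ and $K_n\ge D\log(1/\mathcal R)$, then*
$$\mathcal E(\hat\beta)=O_p\big(\mathcal R\log(1/\mathcal R)\big).$$

*(iii) If every nonzero $\beta_j^*$ satisfies $|\beta_j^*|>\underline\theta$ for a fixed $\underline\theta>0$, and $K_n\ge D$, then*
$$\mathcal E(\hat\beta)=O_p(\mathcal R).$$

**Proof**

**Step 1: An oracle inequality.** Put $\kappa=s_0/\sqrt{2\delta\omega}<1$. We claim that any two sets with $\mathrm{HDAIC}(I)\le\mathrm{HDAIC}(J)$ satisfy

$$
\mathcal E(\hat\beta_I)\le\frac{6}{(1-\kappa)^2}\big\{\mathcal E(\beta_J)+\omega|J|\mathcal R\big\}. \tag{12}
$$

Write $x=\mathcal E(\hat\beta_I)$, $y=\mathcal E(\beta_J)+\omega|J|\mathcal R$ and $h=\hat\beta_I-\beta_J$. Since $\ell_n(\hat\beta_J)\le\ell_n(\beta_J)$, the hypothesis on $I,J$ and (4) yield

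$$
x+\omega|I|\mathcal R\le y+\lambda\|h\|_1. \tag{13}
$$

In particular, $x<y+\eta/2$. If $y\ge\eta/2$, then $x\le2y$ and (12) holds. Otherwise $x$ and $y$ are both less than $\eta$, and (5) gives

$$
\|h\|_2\le\|\hat\beta_I-\beta^*\|_2+\|\beta_J-\beta^*\|_2\le\sqrt{2/\delta}\,(\sqrt x+\sqrt y).
$$

The vector $h$ has at most $|I|+|J|$ nonzero coordinates. By the Cauchy–Schwarz inequality and $ab\le\omega a^2+b^2/(4\omega)$,

$$
\lambda\|h\|_1\le\sqrt{(|I|+|J|)\mathcal R}\;s_0\|h\|_2\le\omega(|I|+|J|)\mathcal R+\kappa^2(\sqrt x+\sqrt y)^2 .
$$

Substitute this into (13). The term $\omega|I|\mathcal R$ cancels, leaving
$$
x\le2y+\kappa^2(\sqrt x+\sqrt y)^2 .
$$
Taking square roots gives $(1-\kappa)\sqrt x\le(\sqrt2+\kappa)\sqrt y$. Since $(\sqrt2+1)^2<6$, this proves (12).

By (2), we may take $I=\hat J_{\hat k_n}$ and $J=\hat J_m$. As $|\hat J_m|\le m$,

$$
\mathcal E(\hat\beta)\le C\,(b_m+m\mathcal R)\qquad\text{for every }1\le m\le K_n. \tag{14}
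$$

**Step 2: Choosing $m$.** For (i), take $m=\min\{K_n,\lceil\mathcal R^{-1/(2r)}\rceil\}$, which has exact order $\mathcal R^{-1/(2r)}$. For (ii), take $m=\lceil c^{-1}\log(1/\mathcal R)\rceil$, which is at most $K_n$ for large $n$ if $D\ge2/c$. In both cases (7) and (14) give the stated rate.

For (iii), (7) provides a constant integer $m_0$ such that, if $D\ge m_0$ and $n$ is large,
$$
b_{m_0}<\tfrac\delta2\min\{\underline\theta,\epsilon\}^2 .
$$
By (5), $\|\beta_{\hat J_{m_0}}-\beta^*\|_2<\underline\theta$, so $\hat J_{m_0}$ contains the support of $\beta^*$. Thus $b_{m_0}=0$, and (14) gives $\mathcal E(\hat\beta)\le Cm_0\mathcal R$.

These bounds hold on $\Omega_n$ for all large $n$, and $P(\Omega_n)\to1$. ∎

**Remark 4.1** *The lower bounds on $K_n$ say only that the path is long enough, and all three hold for large $n$ when $K_n\asymp\mathcal R^{-1/2}$. CDI leave them out of their statement but use them in their proof, which begins by assuming $K_n>\mathcal R^{-1/(2r)}$. Some such bound is necessary: if $K_n=1$ and $\beta^*$ has two fixed nonzero coordinates, then (6) keeps $\mathcal E(\hat\beta)$ away from zero.*

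**Remark 4.2** *Taking $I=J=\hat J_m$ in (12) gives $\mathcal E(\hat\beta_{\hat J_m})\le C(b_m+m\mathcal R)$ for all $m\le K_n$. Combined with (7) and, for finite $r$, the inequality $\mathcal R^{1-1/(2r)}\le m^{1-2r}+m\mathcal R$, this also proves CDI's Theorem 3.2.*

### 4.2 Comparisons with Existing Proofs

The simplification comes from (12), which uses neither the sparsity of $\beta^*$ nor any property of the greedy rule. It replaces the following parts of CDI's proof:

- the variance analysis in their Theorem 3.2, with their Lemma 8.4;
- the uniform Baxter inequality $\|\beta^*-\beta_{\hat J_m}\|_1\le C\|\beta^*(\hat J_m^c)\|_1$ of their Lemma 8.5;
- the auxiliary stopping time and the six terms used to exclude underfitting and overfitting, in their (40)–(53);
- the repetition of that analysis for $r=\infty$, which they omit, and for strong sparsity, which they outline in an appendix.

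We also do not use three of their hypotheses: the extra Hessian bound (31) in their condition (C\*), the bound (18) in their condition (U), and the restriction $K_n=O(\mathcal R^{-1/2})$.

The related proofs for squared loss, by Ing (2020) and by Cao, Imori and Ing (2025), also pass through a Baxter inequality. A later version of CDI's work was announced by Lin et al. (2023), in an abstract without proofs.

The techniques used here are classical. Absorbing the noise into the penalty is the basic method of penalized model selection (Barron, Birgé and Massart, 1999; Birgé and Massart, 2001). For squared loss, oracle inequalities along a greedy path were obtained by Barron et al. (2008) for penalized stopping and by Stankewitz (2022) for sequential stopping. The pairing of an $\ell_1$ noise bound with local quadratic growth is familiar from van de Geer (2008). Our contribution is to show that this method, applied with the sparse comparison point $\beta_J$, yields CDI's whole theorem from the bias bound alone.

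The ideas behind Theorem 3.1 are not new. Its Step 1 follows CDI's Lemmas 8.2 and 8.3, and its Step 2 follows their (12)–(16). The descent argument goes back to DeVore and Temlyakov (1996) and, for convex objectives, to Temlyakov (2015) and Nguyen and Petrova (2014). We run it directly on the sample path, without a separate population algorithm. A standard comparison with an integral then treats all $r$ together, in place of the recursion lemma of Gao, Ing and Yang (2013).

## 5. Conclusions

The rates of CGA+HDAIC follow from two deterministic statements on a single event. CGA reduces the bias until the gradient reaches the noise level. HDAIC then achieves, up to a constant, the smallest sum of bias and penalty on the path. The three sparsity regimes differ only in the iteration used for comparison.

## 6. Appendix

### 6.1 A Version of (A4) for Growing Dimension

A Euclidean ball of radius $\epsilon$ fits inside $\mathbb B$ only if $\epsilon\sqrt p\le M_1$. Read literally, the inclusion in CDI's (A4) therefore restricts $p$. Our proof does not depend on this restriction.

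**Proposition 6.1** *Theorems 3.1 and 4.1 remain true under the following changes. Intersect every ball in (A4) and (C) with $\mathbb B$. In place of the inclusion in (A4), require $\|\beta^*\|_1\le M_1-\epsilon$ and $\|\beta_J\|_1\le M_1-\epsilon$ for $|J|\le K_n$. Assume that $\ell$ and $\ell_n$ are differentiable on a neighborhood of $\mathbb B$.*

**Proof** Apart from the bound $\epsilon\le 2M_1$, which still holds, the inclusion was used only to obtain $\nabla_J\ell_n(\hat\beta_J)=0$ in the proof of (8).

For $j\in J$, both points $\beta_J\pm\epsilon e_j$ lie in $\mathbb B_J$. Optimality of $\hat\beta_J$ gives $\nabla^\top\ell_n(\hat\beta_J)(\beta_J\pm\epsilon e_j-\hat\beta_J)\ge0$. By (U) and the convexity of $\ell$,

$$
\epsilon|\nabla_j\ell_n(\hat\beta_J)|\le\nabla^\top\ell_n(\hat\beta_J)(\beta_J-\hat\beta_J)\le\ell(\beta_J)-\ell(\hat\beta_J)+2M_1\lambda\le2M_1\lambda .
$$

Hence $\|w(J)\|_\infty\le(1+2M_1/\epsilon)\lambda$, and (8) follows as before with $L=(1+M_3)(1+2M_1/\epsilon)$. Nothing else changes. ∎

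### 6.2 The Penalty Constant

In the setting of Proposition 6.1, the threshold $s_0^2/(2\delta)$ cannot be lowered. The example is the Gaussian one behind the $2\log p$ penalty of Foster and George (1994).

Let $y_t$ be independent $N(0,I_p)$ vectors with sample mean $\bar y$, and let $\gamma(\beta,y)=\|\beta\|_2^2/2-y^\top\beta$. Take $p=n$, $\mathcal R=\log p/n$ and $K_n=\lceil\log n\rceil$. Then $\beta^*=0$, and the assumptions hold with $M_1=2$, $\epsilon=\delta=1$ and $s_0=\sqrt2$, because
$$
P\big(\|\bar y\|_\infty>\sqrt{2\mathcal R}\big)\le(\pi\log p)^{-1/2}.
$$
The threshold therefore equals $1$.

On $\Omega_n$ and for large $n$, the $\ell_1$ constraint is inactive. CGA selects coordinates in decreasing order of $|\bar y_j|$, and adding $j$ changes HDAIC by $\omega\mathcal R-\bar y_j^2/2$.

If $0<\omega<1$, the number of indices with $\bar y_j^2>2\omega\mathcal R$ is binomial with mean $n^{1-\omega+o(1)}$. It thus exceeds $K_n$ with probability tending to one. In that case $\hat k_n=K_n$ and $\mathcal E(\hat\beta)>\omega K_n\mathcal R$, so conclusion (iii) fails.

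## References

Barron, A., Birgé, L., and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, **113**, 301–413.

Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics*, **36**, 64–94.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society*, **3**, 203–268.

Cao, Y.-S., Imori, S., and Ing, C.-K. (2025). High-dimensional importance-weighted information criteria: Theory and optimality. arXiv:2505.06531.

Chen, Y.-L., Dai, C.-S., and Ing, C.-K. High-dimensional model selection via Chebyshev greedy algorithms. Manuscript.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics*, **5**, 173–187.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Annals of Statistics*, **22**, 1947–1975.

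Gao, F., Ing, C.-K., and Yang, Y. (2013). Metric entropy and sparse linear approximation of $\ell_q$-hulls for $0<q\le1$. *Journal of Approximation Theory*, **166**, 42–55.

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Annals of Statistics*, **48**, 1959–1980.

Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, **21**, 1473–1513.

Lin, C.-T., Ing, C.-K., Dai, C.-S., and Chen, Y.-L. (2023). High-dimensional model selection via Chebyshev's greedy algorithm. Conference abstract, ICSDS 2023, Academia Sinica.

Nguyen, H. and Petrova, G. (2014). Greedy strategies for convex optimization. arXiv:1401.1754.

Stankewitz, B. (2022). Early stopping for $L^2$-boosting in high-dimensional linear models. arXiv:2210.07850.

Temlyakov, V. N. (2015). Greedy approximation in convex optimization. *Constructive Approximation*, **41**, 269–296.

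van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. *Annals of Statistics*, **36**, 614–645.
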